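\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\allowdisplaybreaks

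\title{\textsf{On the undecidability of boundedness for minibatch stochastic gradient descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence analysis of Stochastic Gradient Descent (SGD) with the decreasing Polyak stepsize assumes that the iterates are bounded. Bauschke and Tung verified this assumption for a class of convex functions that contains the coercive ones, and they left one case open. We prove that the open case is algorithmically undecidable, and we determine where undecidability begins. For smooth convex semialgebraic losses and any fixed nonsummable schedule that decreases to zero, almost sure boundedness is decidable if and only if the schedule is square summable or the batch is full. In particular, it is undecidable for two losses, in a fixed dimension, with the standard schedule $1/\sqrt{k+1}$. The same holds for SGD with prescribed stepsizes. We also show that boundedness of random projections onto affine subspaces, which always holds, becomes undecidable when one convex cone is added.
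\end{abstract}

\section{Introduction}

Throughout, $X$ is a Euclidean space and $f_1,\dots,f_N\colon X\to\R$ are convex, $L$-smooth (that is, differentiable with $L$-Lipschitz gradient), and bounded below. We wish to minimize
\[
f:=\frac1N\sum_{i=1}^N f_i,\qquad\text{and we set}\quad \mu:=\inf f(X).
\]
A \emph{batch} is a subset $B$ of $\{1,\dots,N\}$ of a fixed size $b\geq1$, and $f_B:=\frac1b\sum_{i\in B}f_i$. \emph{Stochastic Gradient Descent} draws independent, uniformly distributed batches $B_k$ and iterates
\begin{equation}
x_{k+1}:=x_k-\gamma_k\nabla f_{B_k}(x_k).\label{SGD}\tag{SGD}
\end{equation}
Building on \cite{Loizou}, Orvieto, Lacoste-Julien, and Loizou \cite{Orvieto} proposed the stepsize
\begin{equation}
\gamma_k:=\lambda_k\min\left\{\frac{f_{B_k}(x_k)-\underline{\mu}_{B_k}}{\norm{\nabla f_{B_k}(x_k)}^2},\frac{\gamma_{k-1}}{\lambda_{k-1}}\right\}.\label{Dec}\tag{DecSPS}
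\end{equation}
Here $\underline{\mu}_B\leq\inf f_B(X)$, the \emph{schedule} $(\lambda_k)_{k\in\N}$ is positive and nonincreasing, $\lambda_{-1}:=\lambda_0$, and $\gamma_{-1}>0$. We read the first quotient as $+\infty$ when the gradient vanishes.

\begin{fact}[{\cite[Theorem 3]{Orvieto}}]\label{f:rate}
Suppose that $\lambda_0\leq1$, that $x^*\in\argmin f$, and that the iterates of \eqref{SGD} with \eqref{Dec} satisfy $\sup_k\norm{x_k-x^*}^2\leq M$ almost surely, for a constant $M$. Then $\bar x_k:=\frac1k\sum_{i<k}x_i$ satisfies
\[
\E[f(\bar x_k)]-\mu=O\Big(\frac{M}{k\lambda_{k-1}}+\frac1k\sum_{i<k}\lambda_i\Big).
\]
\end{fact}

The standard schedule $\lambda_k=1/\sqrt{k+1}$ balances the two terms. The hypothesis on the iterates was verified in \cite{Orvieto} for strongly convex losses, and it reappears in later work such as \cite{Jiang,Oikonomou}. To find out when it holds, Bauschke and Tung \cite{BT} separated three cases:
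\begin{enumerate}[label=(C\arabic*),nosep]
\item\label{C1} Some $f_B$ has no minimizer.
\item\label{C2} Every $f_B$ has a minimizer, and all the sets $\{x\mid\min f_B<f_B(x)\leq r\}$, where $r\in\R$, are bounded.
\item\label{C3} Every $f_B$ has a minimizer, and one of these sets is unbounded.
\end{enumerate}

\begin{fact}[{\cite[Theorem 3.4 and Corollary 3.10]{BT}}]
Consider \eqref{SGD} with \eqref{Dec}. In case \ref{C1}, if $\lambda_0\leq1$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $\norm{x_k}\to\infty$ for some sequence of batches. In case \ref{C2}, if $\lambda_0<2$ and the sampled gradients do not vanish, then $(x_k)_{k\in\N}$ is bounded.
\end{fact}

Case \ref{C3} was left open in \cite[Section 3.3]{BT}, where both behaviours are exhibited for squared distance functions. For those functions, \eqref{SGD} is the method of relaxed random projections. Its orbits are bounded for affine subspaces \cite{ADW,Meshulam} and for polyhedra \cite{BTM}; see \cite{BTH,RC} for recent extensions. The divergent orbits in \cite{BT,BTM,RC} come from a function without a minimizer or from two sets whose distance is not attained.

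Much more is known when the stepsizes are prescribed and satisfy the Robbins--Monro conditions $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Then the existence of a minimizer of $f$ implies almost sure convergence; see \cite{RS}, and \cite{CCP} for a recent general version. The standard schedule narrowly fails to be square summable. One would therefore like a criterion, in terms of the losses, that tells whether the iterates are bounded for this schedule.

We show that no effective criterion exists. Our results are the following.
\begin{itemize}
\item Let the schedule be nonsummable and tend to $0$. For semialgebraic losses, almost sure boundedness of \eqref{SGD} with \eqref{Dec} is decidable \emph{if and only if} $b=N$ or $\sum_k\lambda_k^2<\infty$ (see Theorem~\ref{t:main}).
\item The hard instances lie in case \ref{C3}, have a fixed dimension, and exist already for $N=2$. Each of them has a minimizer. Either its iterates are bounded for \emph{every} sequence of batches, or they tend to infinity \emph{almost surely}, and no algorithm tells which (see Theorem~\ref{t:gap}). Hence no effective list of sufficient conditions for boundedness can be complete (see Corollary~\ref{c:list}).
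\item For relaxed random projections with constant stepsize, boundedness is undecidable for nine affine subspaces and one convex cone (see Theorem~\ref{t:proj}).
\end{itemize}

The closest undecidability result known to us is that of Blondel and Tsitsiklis \cite{BlTs} on the boundedness of all products of two matrices. There the maps may expand, and their order is chosen by an adversary. Here the maps are nonexpansive and tend to the identity, and their order is random. On average they follow a convex gradient flow, whose boundedness is decidable. We therefore place the computation in the fluctuations, of size $\sqrt{\gamma_k}$, around the set of minimizers. We construct a convex function on which a scalar noise can imitate any product of given orthogonal projectors. If a suitable product exists, then the iterates drift along the set of minimizers, and the drift accumulates without bound when $\sum_k\gamma_k^2=\infty$.

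Several ingredients are borrowed. Encoding Post's correspondence problem by matrices goes back to Paterson \cite{Paterson}. Its threshold version is familiar from probabilistic automata \cite{BlCa}, and matrices are completed to an isometry for a similar purpose in \cite{EMG}. Treating noise as a control is the idea behind the support theorem of Stroock and Varadhan \cite{SV}. Drift along minimizers caused by noise is studied in \cite{Blanc,LWA}.

Section~\ref{s:prelim} collects the facts that we use. Section~\ref{s:dec} treats the decidable case. Sections~\ref{s:alg}--\ref{s:div} build and analyze the hard instances, Section~\ref{s:thm} contains the main theorems, and Section~\ref{s:proj} deals with random projections.

We write $d_C$ and $P_C$ for the distance function and the projector of a nonempty closed convex set $C$, and $r_+:=\max\{r,0\}$. Other notation is as in \cite{BC}.

\section{Preliminary results}\label{s:prelim}

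\begin{definition}
A subset of $\R^d$ is \emph{semialgebraic} if it is defined by a first-order formula built from polynomial inequalities with integer coefficients. A function is semialgebraic if its graph is. Algorithms receive and return such objects in the form of defining formulas.
\end{definition}

\begin{fact}[{Tarski \cite{Tarski}}]\label{f:tarski}
The truth of first-order sentences about the ordered field $\R$ is decidable. In particular, it is decidable whether a semialgebraic function has a minimizer.
\end{fact}

\begin{definition}
A \emph{Post instance} consists of five pairs $(\mathsf a_i,\mathsf b_i)$ of words over the alphabet $\{1,2\}$. It is \emph{solvable} if $\mathsf a_{i_1}\cdots\mathsf a_{i_\ell}=\mathsf b_{i_1}\cdots\mathsf b_{i_\ell}$ for some $\ell\geq1$ and some $i_1,\dots,i_\ell\in\{1,\dots,5\}$.
\end{definition}

\begin{fact}[{Neary \cite{Neary}}]\label{f:pcp}
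It is undecidable whether a Post instance is solvable.
\end{fact}

The next fact is a standard consequence of the Baillon--Haddad theorem; see \cite[Chapter 18]{BC}.

\begin{fact}\label{f:step}
Let $\varphi\colon X\to\R$ be convex and $L$-smooth, and let $0\leq\gamma\leq1/L$. Then $\Id-\gamma\nabla\varphi$ is nonexpansive. If $\varphi-\frac12\norm{\cdot}^2$ is convex, then $\Id-\gamma\nabla\varphi$ is $(1-\gamma)$-Lipschitz.
\end{fact}

\begin{fact}[{\cite[Lemma 1]{Orvieto}}]\label{f:dec}
Under \eqref{Dec}, the numbers $\eta_k:=\gamma_k/\lambda_k$ satisfy
\[
(\forall k\in\N)\quad \underline\eta:=\min\Big\{\frac1{2L},\frac{\gamma_{-1}}{\lambda_0}\Big\}\leq\eta_k\leq\eta_{k-1}\leq\frac{\gamma_{-1}}{\lambda_0}.
\]
\end{fact}

\begin{fact}[{Robbins--Siegmund \cite{RS}}]\label{f:RS}
Let $V_k,\beta_k,Y_k$ be nonnegative random variables adapted to a filtration $(\mathcal F_k)_{k\in\N}$. Suppose that $\E[V_{k+1}\mid\mathcal F_k]\leq(1+\beta_k)V_k-Y_k$ and $\sum_k\beta_k<\infty$ almost surely. Then, almost surely, $(V_k)_{k\in\N}$ converges and $\sum_kY_k<\infty$.
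\end{fact}

\begin{fact}[{conditional Borel--Cantelli lemma; see \cite{Freedman}}]\label{f:BC}
Let $(\mathcal G_n)_{n\in\N}$ be a filtration, and let $Y_n$ be $\mathcal G_{n+1}$-measurable with values in $[0,1]$. Then, almost surely, $\sum_nY_n=\infty$ if and only if $\sum_n\E[Y_n\mid\mathcal G_n]=\infty$.
\end{fact}

\begin{fact}[{invariance principle; see \cite{Prokhorov}}]\label{f:clt}
Let $\zeta_0,\zeta_1,\dots$ be independent, identically distributed and bounded, with mean $0$ and variance $\sigma^2>0$. Let $S>0$ and $0<a_n\to0$. For each $n$, let $0=s_{n,0}<s_{n,1}<\dots<s_{n,\ell_n}$ be numbers with $s_{n,\ell_n}\geq S$, and suppose that
\[
\max_l\Big|\frac{s_{n,l+1}-s_{n,l}}{a_n}-1\Big|\to0.
\]
Let $\Xi_n$ be the continuous function with $\Xi_n(0)=0$ and slope $a_n^{-1/2}\zeta_l$ on $(s_{n,l},s_{n,l+1})$. Then $\Xi_n$ converges in law in $C[0,S]$ to $\sigma$ times a standard Brownian motion.
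\end{fact}

\begin{remark}\label{r:tube}
Let $V\in C[0,S]$ with $V(0)=0$. Wiener measure charges every open ball centred at a continuous function that vanishes at $0$. So Fact~\ref{f:clt} and the portmanteau theorem give $\liminf_n\Prob(\norm{\Xi_n-V}_\infty<1)>0$.
\end{remark}

\section{Main results}

Fix integers $1\leq b\leq N$, a number $\gamma_{-1}>0$, and a schedule such that
\begin{equation}\label{e:sched}
\lambda_k\to0\quad\text{and}\quad\sum_{k\in\N}\lambda_k=\infty.
\end{equation}
These parameters need not be computable. They determine the following decision problem.

\begin{definition}[the boundedness problem]\label{d:problem}
The input consists of a dimension $d$, nonnegative convex semialgebraic functions $f_1,\dots,f_N\colon\R^d\to\R$ with Lipschitz gradients, and a point $x_0\in\mathbb Q^d$. The question is whether the sequence generated by \eqref{SGD} with \eqref{Dec} and $\underline\mu_B=0$ is almost surely bounded.
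\end{definition}

\subsection{The decidable case}\label{s:dec}

We use the classical almost-supermartingale argument. One additional term appears, because $\gamma_k$ depends on $B_k$.

\begin{proposition}\label{p:dec}
Suppose that \eqref{e:sched} holds, and that $b=N$ or $\sum_k\lambda_k^2<\infty$. Let $(x_k)_{k\in\N}$ be generated by \eqref{SGD} with \eqref{Dec}. If $\argmin f\neq\varnothing$, then $(x_k)_{k\in\N}$ is almost surely bounded. Otherwise, it is almost surely unbounded.
\end{proposition}

\begin{proof}
If $\argmin f=\varnothing$, then for every $R\in\N$ there are $u\in X$ and $\delta>0$ with
\begin{equation}\label{e:gapu}
\norm{x}\leq R\quad\Rightarrow\quad f(x)\geq f(u)+\delta.
\end{equation}

Let $b=N$. By Fact~\ref{f:dec}, $\sum_k\gamma_k=\infty$, and $\gamma_k\leq1/L$ for large $k$. For those $k$ and all $u\in X$, smoothness and convexity give
\[
\norm{x_{k+1}-u}^2\leq\norm{x_k-u}^2-2\gamma_k\big(f(x_{k+1})-f(u)\big).
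\]
Taking $u\in\argmin f$ proves the first claim. If $\argmin f=\varnothing$ and $\sup_k\norm{x_k}\leq R$, then summing with $u$ from \eqref{e:gapu} gives a contradiction.

Now let $\sum_k\lambda_k^2<\infty$. Fix $u\in X$ and set $V_k:=1+\norm{x_k-u}^2$, $g_k:=\nabla f_{B_k}(x_k)$ and $\mathcal F_k:=\sigma(B_0,\dots,B_{k-1})$. Then
\[
V_{k+1}=V_k-2\lambda_k\eta_{k-1}\innp{g_k,x_k-u}+2\lambda_k(\eta_{k-1}-\eta_k)\innp{g_k,x_k-u}+\gamma_k^2\norm{g_k}^2.
\]
By smoothness, $\norm{g_k}^2/V_k$ is bounded by a constant. Since $x_k$ and $\eta_{k-1}$ are $\mathcal F_k$-measurable, convexity and Fact~\ref{f:dec} yield a constant $C$ such that
\begin{equation}\label{e:RS}
\E[V_{k+1}\mid\mathcal F_k]\leq(1+\beta_k)V_k-2\lambda_k\eta_{k-1}\big(f(x_k)-f(u)\big),
\end{equation}
where $\beta_k:=C\big(\lambda_k^2+\E[\eta_{k-1}-\eta_k\mid\mathcal F_k]\big)\geq0$. The sum $\sum_k\beta_k$ has finite expectation, by telescoping.

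If $u\in\argmin f$, then $(V_k)_{k\in\N}$ converges almost surely by Fact~\ref{f:RS}. If $\argmin f=\varnothing$, fix $R\in\N$, take $u$ from \eqref{e:gapu}, and let $\tau:=\inf\{k\mid\norm{x_k}>R\}$. By \eqref{e:RS}, Fact~\ref{f:RS} applies to $V_{\min\{k,\tau\}}$ with $Y_k=2\underline\eta\delta\lambda_k\one_{\{k<\tau\}}$. Hence $\sum_{k<\tau}\lambda_k<\infty$, and so $\tau<\infty$, almost surely. As $R$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Products of orthogonal projectors}\label{s:alg}

\begin{definition}
A \emph{projection system} consists of linear subspaces $U_1,\dots,U_m$ of a space $Z=\R^n$, where $m\geq2$, and two vectors $v,c\in Z$. We require that $v$, $c$ and the matrices $P_j:=P_{U_j}$ be rational. The system is \emph{positive} if
\[
\innp{c,P_{j_\ell}\cdots P_{j_1}v}>0\quad\text{for some $\ell\geq0$ and some $j_1,\dots,j_\ell$.}
\]
We denote by $\mathcal K$ the set of all nonnegative linear combinations of the vectors $P_{j_\ell}\cdots P_{j_1}v$.
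\end{definition}

Thus $\mathcal K$ is a convex cone, $v\in\mathcal K$, and $P_j\mathcal K\subseteq\mathcal K$. If the system is not positive, then $\innp{c,\cdot}\leq0$ on $\mathcal K$.

Projectors are symmetric, so a system that simulates a matrix also simulates its transpose. The second step of the next proof makes the transposes harmless.

\begin{proposition}\label{p:alg}
From a Post instance one can compute a projection system with $m=8$ and $Z=\R^{234}$ that is positive if and only if the instance is solvable.
\end{proposition}

\begin{proof}
\emph{Step 1: matrices.} Let $|\mathsf a|$ be the length of a word $\mathsf a$, and let $[\mathsf a]$ be the integer that it represents in base $3$. The map $\mathsf a\mapsto[\mathsf a]$ is injective. Set $\psi(\alpha,\beta):=(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2)$. For $1\leq i\leq5$, there is an integer matrix $R_i$ with
\[
R_i\psi(\alpha,\beta)=\psi\big(3^{|\mathsf a_i|}\alpha+[\mathsf a_i],\,3^{|\mathsf b_i|}\beta+[\mathsf b_i]\big).
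\]
Let $A_i:=R_i\oplus0\in\mathbb Z^{7\times7}$, $a:=(1,0,0,0,0,0,1)$ and $a':=(1,0,0,-1,2,-1,-1)$. Then $\innp{a',a}=0$ and $\norm a\norm{a'}=4$. For $\ell\geq1$,
\[
\innp{a',A_{i_\ell}\cdots A_{i_1}a}=1-\big([\mathsf a_{i_1}\cdots\mathsf a_{i_\ell}]-[\mathsf b_{i_1}\cdots\mathsf b_{i_\ell}]\big)^2,
\]
which is positive exactly when $i_1,\dots,i_\ell$ solves the instance.

\emph{Step 2: transposes.} Choose an integer $\rho\geq\max_i\norm{A_i}$, let $J:=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and set
\[
M_i:=A_i\oplus\rho J\in\mathbb Z^{9\times9},\qquad v_0:=(a,1,0),\qquad c_0:=(a',0,-4).
\]
Let $\mathcal M$ be the set of all products of the matrices $M_i$ and $M_i\tr$, including the identity $I$. Consider such a product $M$ with $\ell$ factors. If no factor is transposed, then the last coordinate of $Mv_0$ is $0$, and $\innp{c_0,Mv_0}$ is the number computed in Step~1. If some factor is transposed, then the last coordinate is at least $\rho^\ell$, because $J$ and $J\tr$ dominate the identity entrywise. In this case $\innp{c_0,Mv_0}\leq4\rho^\ell-4\rho^\ell=0$. So the instance is solvable if and only if $\innp{c_0,Mv_0}>0$ for some $M\in\mathcal M$, and such an $M$ has no transposed factor.

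\emph{Step 3: projectors.} Set $M_6:=I$, and choose an integer $\kappa>0$ with $\kappa^2>1+\max_i\norm{M_i}^2$. For $1\leq i\leq6$, the matrix $(\kappa^2-1)I-M_i\tr M_i$ is rational and positive definite. Symmetric Gaussian elimination writes it as $\sum_{l=1}^9\delta_lr_lr_l\tr$ with rational vectors $r_l$ and rational $\delta_l>0$. Each $\delta_l$ is a sum of four rational squares. So we can compute $D_i\in\mathbb Q^{36\times9}$ with
\[
I+M_i\tr M_i+D_i\tr D_i=\kappa^2I.
\]
Let $Z:=\R^9\times\R^9\times(\R^{36})^6$. Define linear isometries $E_1,\dots,E_8\colon\R^9\to Z$ by
\begin{gather*}
E_ix:=\kappa^{-1}(x,M_ix,0,\dots,D_ix,\dots,0)\quad(1\leq i\leq6),\\
E_7x:=(x,0,0,\dots,0),\qquad E_8x:=(0,x,0,\dots,0),
\end{gather*}
where $D_ix$ occupies the $i$th copy of $\R^{36}$. Let $U_j$ be the range of $E_j$, so that $P_j=E_jE_j\tr$. Set $v:=E_7v_0$ and $c:=E_7c_0$. For distinct $i,j\leq6$, we have
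\[
E_i\tr E_j=\kappa^{-2}(I+M_i\tr M_j),\quad E_7\tr E_i=\kappa^{-1}I,\quad E_8\tr E_i=\kappa^{-1}M_i,\quad E_7\tr E_8=0.
\]
Thus, for all $i,j\leq8$, the matrix $E_i\tr E_j$ is a nonnegative combination of elements of $\mathcal M$. It follows that
\[
\innp{c,P_{j_\ell}\cdots P_{j_1}v}=\innp{c_0,(E_7\tr E_{j_\ell})(E_{j_\ell}\tr E_{j_{\ell-1}})\cdots(E_{j_1}\tr E_7)v_0}\leq0
\]
when the instance is not solvable. On the other hand, $P_7P_6P_8P_iE_7=\kappa^{-4}E_7M_i$ for $1\leq i\leq5$. Hence the system is positive when the instance is solvable.
\end{proof}

\subsection{The losses}\label{s:loss}

In this subsection and the next, we fix a projection system and assume that $N\geq2$. Let $W:=\R\times\R^m\times\R^m\times Z$ and $X:=W\times\R$. We write
\[
x=(w,t),\qquad w=(\xi,p,q,z),\qquad \bar p:=\sum_{j}p_j,\qquad \bar q:=\sum_jq_j,\qquad y(w):=\innp{c,z},
\]
and we set $\uu:=(1,0,0,0)\in W$ and $\hat c:=(0,0,0,c)\in W$.

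The variables have the following roles. The noise acts only on $\xi$. It raises $p$ and $q$, whose coordinates decay at different rates. The vector $z$ is attracted to $U_j$, unless the slack $p_j+q_j$ switches this attraction off. Finally, $t$ never decreases, and it increases whenever $y(w)>0$.

Let $\nu_j:=2m+1-j$, and let $K_j$ be the closed convex cone $\{(z,r)\in Z\times\R\mid d_{U_j}(z)\leq r\}$. Define
\begin{align*}
h_0(w)&:=\tfrac12(\xi-\bar p)_+^2+\tfrac12(-\xi-\bar q)_+^2+\tfrac12\big(\xi-3\bar p-\bar q-\innp{v,z}\big)_+^2\\
&\qquad+\sum_{j=1}^m\Big(\tfrac j2p_j^2+\tfrac{\nu_j}2q_j^2+d_{K_j}^2(z,p_j+q_j)\Big),\\
h(w)&:=h_0(w)+\tfrac12\norm w^2.
\end{align*}
Both functions are convex and nonnegative. Their gradients are Lipschitz and positively homogeneous of degree one.

Suppose that $p,q\geq0$, and put
\[
\chi:=\big(\xi-3\bar p-\bar q-\innp{v,z}\big)_+,\quad \delta_j:=\big(d_{U_j}(z)-p_j-q_j\big)_+,\quad\theta_j:=\frac{\delta_j}{d_{U_j}(z)}\in[0,1],
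\]
with $\theta_j:=0$ if $z\in U_j$. At $(z,p_j+q_j)$, the gradient $2(\Id-P_{K_j})$ of $d^2_{K_j}$ equals $(\theta_j(z-P_jz),-\delta_j)$. Therefore
\begin{equation}\label{e:grad}
\begin{aligned}
-\partial_{p_j}h_0&=-jp_j+(\xi-\bar p)_++3\chi+\delta_j,\\
-\partial_{q_j}h_0&=-\nu_jq_j+(-\xi-\bar q)_++\chi+\delta_j,\\
-\nabla_zh_0&=\chi v-\sum_{j=1}^m\theta_j(z-P_jz).
\end{aligned}
\end{equation}

Next, let $H:=\{(\alpha,\beta)\in\R^2\mid\alpha\geq0,\ \alpha^2+\beta^2\leq1\}$ and
\[
g(y,t):=\max_{(\alpha,\beta)\in H}\Big(\alpha y+\beta t-\tfrac12(\alpha^2+\beta^2)\Big)-t+\tfrac12.
\]
This function is convex and $1$-smooth, with
\begin{equation}\label{e:g}
\nabla g(y,t)=P_H(y,t)-(0,1)=\frac{(y_+,t)}{\max\big\{1,\sqrt{y_+^2+t^2}\big\}}-(0,1).
\end{equation}
Its minimum value is $0$, attained exactly when $y\leq0$ and $t\geq1$.

Let $\varepsilon_1:=1$, $\varepsilon_2:=-1$, and $\varepsilon_i:=0$ for $3\leq i\leq N$. Our losses are
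\begin{equation}\label{e:loss}
f_i(x):=F(x)-\varepsilon_i\xi+\tfrac12,\qquad\text{where}\quad F(w,t):=h(w)+g\big(y(w),t\big).
\end{equation}
They are convex and semialgebraic, and they are nonnegative because $F\geq\frac12\xi^2$. From the projection system we can compute their defining formulas, as well as an integer $L\geq2m+1$ such that $h_0$, $h$ and $F$ are $L$-smooth. With $\varepsilon_B:=\frac1b\sum_{i\in B}\varepsilon_i\in[-1,1]$, we have $f_B=F-\varepsilon_B\xi+\frac12$ and $f=F+\frac12$. We set
\[
x^*:=(0,1)\in W\times\R\quad\text{and}\quad\zeta_k:=\varepsilon_{B_k}.
\]

\begin{lemma}\label{l:C3}
The losses \eqref{e:loss} satisfy \ref{C3}, and $\argmin f=\{0\}\times[1,\infty)$.
\end{lemma}

\begin{proof}
Let $w^+$ be given by $p_j=1/(j+1)$, $q=0$, $z=0$ and $\xi=1+\bar p$. At this point all $\delta_j$ vanish, and $\chi=(1-2\bar p)_+=0$. By \eqref{e:grad}, $\nabla h(w^+)=(\xi+1)\uu$, a positive multiple of $\uu$. Likewise, let $w^-$ be given by $p=0$, $q_j=1/(\nu_j+1)$, $z=0$ and $\xi=-1-\bar q$. Then $\nabla h(w^-)=(\xi-1)\uu$, a negative multiple of $\uu$.

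Let $\varepsilon\in\R$. By homogeneity, the unique minimizer $w_\varepsilon$ of $h-\varepsilon\xi$ is a nonnegative multiple of $w^+$ or $w^-$, and it is $0$ when $\varepsilon=0$. In particular, $y(w_\varepsilon)=0$. Hence $\argmin(F-\varepsilon\xi)=\{w_\varepsilon\}\times[1,\infty)$. Moreover, $F-\varepsilon\xi$ is constant and not minimal on the ray $\{w_\varepsilon+\uu\}\times[1,\infty)$.
\end{proof}

\begin{lemma}\label{l:basic}
Let $x_k=(w_k,t_k)$ be generated by \eqref{SGD} for the losses \eqref{e:loss}, with $x_0=x^*$, $0<\gamma_k\leq1/L$, and arbitrary batches. Then, for all $k\in\N$, we have $\norm{w_k}\leq1$, $t_k\geq1$, and
\begin{gather}
w_{k+1}=w_k-\gamma_k\nabla h(w_k)-\gamma_k\vartheta_k\hat c+\gamma_k\zeta_k\uu,\quad\text{where }0\leq\vartheta_k\leq y(w_k)_+,\label{e:w}\\
\norm{w_{k+1}-\gamma_k\zeta_k\uu}\leq(1-\gamma_k)\norm{w_k},\label{e:contr}\\
t_{k+1}-t_k\geq\frac{\gamma_k\,y(w_k)_+^2}{2(\norm c^2+t_k^2)}.\label{e:t}
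\end{gather}
\end{lemma}

\begin{proof}
Formula \eqref{e:g} gives \eqref{e:w} and shows that $(t_k)_{k\in\N}$ is nondecreasing. The function $F(\cdot,t_k)-\frac12\norm\cdot^2$ is convex, and $\nabla_wF(0,t_k)=0$. So Fact~\ref{f:step} gives \eqref{e:contr}, and $\norm{w_k}\leq1$ follows by induction. Finally, let $\rho_k:=(y(w_k)_+^2+t_k^2)^{1/2}$. Then $1\leq t_k\leq\rho_k$ and
\[
t_{k+1}-t_k=\gamma_k\Big(1-\frac{t_k}{\rho_k}\Big)=\frac{\gamma_k\,y(w_k)_+^2}{\rho_k(\rho_k+t_k)},
\]
which implies \eqref{e:t}.
\end{proof}

\begin{proposition}\label{p:bdd}
Suppose that the projection system is not positive. Let $(x_k)_{k\in\N}$ be generated by \eqref{SGD} for the losses \eqref{e:loss}, with $0<\gamma_k\leq1/L$ and arbitrary batches. Then
\[
(\forall k\in\N)\quad\norm{x_k-x^*}\leq\norm{x_0-x^*}+1.
\]
\end{proposition}

\begin{proof}
Every step is nonexpansive by Fact~\ref{f:step}, so we may assume that $x_0=x^*$. We show that all iterates satisfy
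\[
p\geq0,\qquad q\geq0,\qquad z\in\mathcal K,\qquad t=1.
\]
This holds for $x^*$. At any such point we have $y(w)\leq0$, so $\nabla g(y(w),t)=0$. Thus a step with stepsize $\gamma$ leaves $t$ unchanged. By \eqref{e:grad}, it produces
\begin{gather*}
p_j'\geq\big(1-\gamma(j+1)\big)p_j,\qquad q_j'\geq\big(1-\gamma(\nu_j+1)\big)q_j,\\
z'=\Big(1-\gamma-\gamma\sum_j\theta_j\Big)z+\gamma\sum_j\theta_jP_jz+\gamma\chi v.
\end{gather*}
All coefficients are nonnegative because $\gamma\leq1/(2m+1)$. This completes the induction. Hence $\norm{x_k-x^*}=\norm{w_k}\leq1$ by Lemma~\ref{l:basic}.
\end{proof}

\subsection{Almost sure divergence}\label{s:div}

We first replace the noise by a deterministic control. To apply $P_j$, we use one negative and one positive pulse. Their heights are chosen so that $p_i$ stays large for $i<j$ and $q_i$ stays large for $i>j$, while $p_j$ and $q_j$ have time to decay.

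\begin{proposition}\label{p:control}
Suppose that the projection system is positive. Then there exist $S>0$ and $C^1$ functions $\phi\colon[0,S]\to W$ and $V\colon[0,S]\to\R$ such that $V(0)=0$, $y(\phi(S))>0$, and
\begin{equation}\label{e:phi}
(\forall s\in[0,S])\quad\phi(s)=-\int_0^s\nabla h\big(\phi(\tau)\big)\,d\tau+V(s)\uu.
\end{equation}
\end{proposition}

\begin{proof}
Write $\omega:=(p,q,z)$ and consider
\begin{equation}\label{e:ode}
\dot\omega(s)=-\nabla_\omega h_0\big(\xi(s),\omega(s)\big),
\end{equation}
where the control $\xi$ is bounded and piecewise continuous. A state is \emph{reachable} if some control steers $0$ to it in finite time. Every term of $h_0$ other than $\frac j2p_j^2$ is nonincreasing in $p_j$, and similarly for $q_j$. Hence $\dot p_j\geq-jp_j$ and $\dot q_j\geq-\nu_jq_j$. So the conditions $p,q\geq0$ are preserved, and \eqref{e:grad} applies to all trajectories below. Let $\mathcal R$ be the set of $z$-components of reachable states.

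\emph{Step 1: $v\in\overline{\mathcal R}$.} Let $0<\tau\leq1$, start at $0$, and take $\xi=1/\tau$ on $[0,\tau]$. Then $\norm{\dot\omega}\leq L(1/\tau+\norm\omega)$, so $\norm\omega\leq Le^L$ by Gronwall's inequality. Since $-\nabla_zh_0(1/\tau,0)=v/\tau$, we get $\norm{\dot z-v/\tau}\leq L^2e^L$. Thus $z(\tau)\to v$ as $\tau\to0$.

\emph{Step 2: $P_j\mathcal R\subseteq\overline{\mathcal R}$ for every $j$.} Fix $j$ and a reachable state $(p^0,q^0,z^0)$, and set $R:=\norm{z^0}$. For large $T$, let
\[
\alpha:=e^{(j-1/2)T}\quad\text{and}\quad\beta:=e^{(\nu_j-1/2)T}.
\]
Since $\nu_j\geq j+1$, we have $\beta\geq e^T\alpha$. Starting from the given state, apply the feedback
\[
\xi:=-\bar q-\beta\ \text{ on }[0,1),\qquad\xi:=\bar p+\alpha\ \text{ on }[1,2),\qquad\xi:=0\ \text{ on }[2,T].
\]
On each interval, the resulting equation has a Lipschitz right-hand side, so this defines an admissible control. We shall show that $z(T)\to P_jz^0$ as $T\to\infty$.

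By \eqref{e:grad}, for every $i$,
\begin{equation}\label{e:pq}
\dot p_i=-ip_i+\alpha\one_{[1,2)}+3\chi+\delta_i,\qquad\dot q_i=-\nu_iq_i+\beta\one_{[0,1)}+\chi+\delta_i.
\end{equation}
Hence $q_i(s)\geq\beta\min\{s,1\}e^{-\nu_is}$ on $[0,T]$, and $p_i(s)\geq\alpha e^{-is}$ on $[2,T]$. In particular,
\begin{align}
q_i(s)&\geq\beta e^{-4m}\min\{s,1\}&&\text{for all $i$ and all $s\in[0,2]$,}\label{e:early}\\
p_i(s)+q_i(s)&\geq e^{T/2}&&\text{for all $i\neq j$ and all $s\in[2,T]$.}\label{e:late}
\end{align}
For \eqref{e:late}, use the bound on $p_i$ if $i<j$, and the bound on $q_i$ if $i>j$.

On the three intervals, $\xi-3\bar p-\bar q$ is therefore at most $-\beta$, $\alpha-\beta e^{-4m}$ and $-e^{T/2}$, respectively. (The last bound uses $m\geq2$.) These numbers tend to $-\infty$. So for large $T$, we have $\chi=0$ whenever $\norm z\leq R+1$. While $\chi=0$, the norm of $z$ is nonincreasing by \eqref{e:grad}. By continuity,
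\[
\chi=0\quad\text{and}\quad\norm z\leq R\quad\text{on }[0,T].
\]

Let $s_0:=Re^{4m}/\beta$, which is less than $1$ for large $T$. By \eqref{e:early}, all $\theta_i$ vanish on $[s_0,2]$. Since $\norm{\dot z}\leq mR$, we obtain
\begin{equation}\label{e:z2}
\norm{z(2)-z^0}\leq mRs_0\to0\quad\text{as }T\to\infty.
\end{equation}
On $[2,T]$, \eqref{e:late} gives $\dot z=-\theta_j(z-P_jz)$ for large $T$. On this interval, $P_jz$ is thus constant, and $\Delta:=d_{U_j}(z)$ satisfies $\dot\Delta=-\delta_j$. In view of \eqref{e:z2}, it remains to show that $\Delta(T)\to0$.

Let $r:=p_j+q_j$ and $T':=(1-\frac1{4m})T$. As $j\leq m$ and $\nu_j\leq2m$, we have $\alpha e^{-jT'}\leq1$ and $\beta e^{-\nu_jT'}\leq1$. Using \eqref{e:pq} and $\delta_j\leq R$, we find
\[
r(T')\leq p_j^0+q_j^0+2R+\alpha e^{-j(T'-2)}+\beta e^{-\nu_j(T'-1)}\leq C,
\]
where $C:=p_j^0+q_j^0+2R+2e^{2m}$ does not depend on $T$. On $[T',T]$ we have $\dot\Delta=-\delta_j$ and $\dot r\leq-r+2\delta_j$. Hence $\int_{T'}^T\delta_j\leq R$ and $\int_{T'}^Tr\leq C+2R$. Since $\Delta$ is nonincreasing and $\Delta\leq r+\delta_j$, it follows that
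\[
\frac T{4m}\,\Delta(T)\leq\int_{T'}^T\Delta\leq C+3R.
\]
This proves Step~2.

\emph{Step 3: conclusion.} By Steps 1 and 2 and the continuity of the projectors, $\overline{\mathcal R}$ contains every vector $P_{j_\ell}\cdots P_{j_1}v$. So some control on some interval $[0,S]$ yields a solution of \eqref{e:ode} with $\omega(0)=0$ and $\innp{c,z(S)}>0$. By Gronwall's inequality, $\omega(S)$ depends continuously on $\xi\in L^1[0,S]$. We may therefore assume that $\xi$ is $C^1$ and that $\xi(0)=0$.

Then $\hat w:=(\xi,\omega)$ is $C^1$, and $\dot{\hat w}+\nabla h_0(\hat w)$ takes its values in $\R\uu$. Set $\phi(s):=e^{-s}\hat w(s)$. By homogeneity,
\[
\dot\phi+\nabla h(\phi)=e^{-s}\big(\dot{\hat w}+\nabla h_0(\hat w)\big)\in\R\uu.
\]
Integrating from $\phi(0)=0$ gives \eqref{e:phi}, and $y(\phi(S))=e^{-S}\innp{c,z(S)}>0$.
\end{proof}

We now show that the sampling noise imitates this control often enough.

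\begin{proposition}\label{p:div}
Suppose that the projection system is positive and that $b<N$. Let $(\gamma_k)_{k\in\N}$ be a deterministic nonincreasing sequence in $(0,1/L]$ with $\gamma_k\to0$ and $\sum_k\gamma_k^2=\infty$. Then, for every $x_0\in X$, the sequence generated by \eqref{SGD} for the losses \eqref{e:loss} satisfies $\norm{x_k}\to\infty$ almost surely.
\end{proposition}

\begin{proof}
By nonexpansiveness, we may assume that $x_0=x^*$. By \eqref{e:t}, the nondecreasing sequence $(t_k)_{k\in\N}$ tends to infinity provided that
\begin{equation}\label{e:goal}
\sum_{k\in\N}\gamma_k\,y(w_k)_+^2=\infty.
\end{equation}
We prove that \eqref{e:goal} holds almost surely. The variables $\zeta_k$ are independent and identically distributed, with mean $0$ and $|\zeta_k|\leq1$. Their variance is positive, because some batch contains $1$ but not $2$. Let $S$, $\phi$ and $V$ be as in Proposition~\ref{p:control}.

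\emph{Step 1: blocks.} Note that $\sum_k\gamma_k=\infty$. Let $k_0:=0$, and let $k_{n+1}$ be the least $k$ with $\sum_{l=k_n}^{k-1}\gamma_l\geq S$. Set
\[
I_n:=\{k_n,\dots,k_{n+1}-1\},\qquad a_n:=\gamma_{k_n},\qquad A_n:=a_0+\dots+a_n.
\]
Then $\sum_{k\in I_n}\gamma_k^2\leq(S+1)a_n$, and so $A_n\to\infty$. Let
\[
\mathcal N:=\big\{n\in\N\mid a_{n+1}\geq(1-A_n^{-1/2})a_n\big\}.
\]
If $n\notin\mathcal N$, then $a_n\leq\sqrt{A_n}\,(a_n-a_{n+1})$. Hence
\begin{equation}\label{e:bad}
(\forall M\in\N)\quad\sum_{n\leq M,\ n\notin\mathcal N}a_n\leq a_0\sqrt{A_M}.
\end{equation}
In particular, $\mathcal N$ is infinite. Moreover, $\max_{k\in I_n}|\gamma_k/a_n-1|\to0$ as $n\to\infty$ in $\mathcal N$.

\emph{Step 2: many blocks start near $0$.} The vector $w_{k+1}-\gamma_k\zeta_k\uu$ is a function of $x_k$, so it is independent of $\zeta_k$. Thus \eqref{e:contr} gives $\E\norm{w_{k+1}}^2\leq(1-\gamma_k)^2\E\norm{w_k}^2+\gamma_k^2$. Consequently,
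\[
\E\norm{w_{k_{n+1}}}^2\leq e^{-2S}\E\norm{w_{k_n}}^2+(S+1)a_n,
\quad\text{and so}\quad
\sum_{n\leq M}\E\norm{w_{k_n}}^2\leq\frac{S+1}{1-e^{-2S}}A_M.
\]
By Fatou's lemma, $\liminf_MA_M^{-1}\sum_{n\leq M}\norm{w_{k_n}}^2<\infty$ almost surely. For an integer $R\geq1$, let $\mathcal H_n^R$ be the event $\{\norm{w_{k_n}}^2\leq R^2a_n\}$. By \eqref{e:bad},
\[
\sum_{n\leq M,\ n\in\mathcal N}a_n\one_{\mathcal H_n^R}\geq A_M-a_0\sqrt{A_M}-\frac1{R^2}\sum_{n\leq M}\norm{w_{k_n}}^2.
\]
So, almost surely, there is an integer $R\geq1$ such that
\begin{equation}\label{e:good}
\sum_{n\in\mathcal N}a_n\one_{\mathcal H_n^R}=\infty.
\end{equation}
It therefore suffices to fix $R$ and to prove that \eqref{e:goal} holds almost surely on the event \eqref{e:good}.

\emph{Step 3: favourable noise.} Equation \eqref{e:phi} is preserved when $\phi$ and $V$ are multiplied by the same positive number. So we may assume that
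\begin{equation}\label{e:big}
\int_0^Sy\big(\phi(s)\big)_+\,ds>1+S\norm ce^{LS}\big(R+2+\norm c\big).
\end{equation}
Fix $n$, and put $s_k:=\sum_{l=k_n}^{k-1}\gamma_l$. For $s\in[0,S)$, let $k(s)\in I_n$ be the index with $s_{k(s)}\leq s<s_{k(s)+1}$, and write $\underline s:=s_{k(s)}$. Define
\[
\Phi_n(s):=\frac{w_{k(s)}}{\sqrt{a_n}},\qquad\Xi_n(s):=\frac1{\sqrt{a_n}}\int_0^s\zeta_{k(\tau)}\,d\tau,\qquad Y_n:=\int_0^Sy\big(\Phi_n(s)\big)_+\,ds.
\]
Let $\mathcal E_n$ be the event $\{\norm{\Xi_n-V}_\infty<1\}$. It depends only on the batches $B_k$ with $k\in I_n$. By Step~1 and Remark~\ref{r:tube}, there are $\pi_0>0$ and $n_0$ such that
\begin{equation}\label{e:prob}
\Prob(\mathcal E_n)\geq\pi_0\quad\text{for all $n\in\mathcal N$ with $n\geq n_0$.}
\end{equation}
Since $0\leq s-\underline s\leq a_n\to0$, we may also assume that $\norm{\phi(s)-\phi(\underline s)}\leq1$ for all $s$ whenever $n\geq n_0$.

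We claim that $Y_n>1$ on $\mathcal H_n^R\cap\mathcal E_n$ for $n\geq n_0$. Suppose instead that $Y_n\leq1$. Summing \eqref{e:w} and using the homogeneity of $\nabla h$, we get
\[
\Big\lVert\Phi_n(s)+\int_0^{\underline s}\nabla h\big(\Phi_n(\tau)\big)\,d\tau-\Xi_n(\underline s)\uu\Big\rVert\leq\norm{\Phi_n(0)}+\norm cY_n\leq R+\norm c.
\]
Comparing this with \eqref{e:phi} at time $\underline s$ yields
\[
\norm{\Phi_n(s)-\phi(s)}\leq R+2+\norm c+L\int_0^s\norm{\Phi_n(\tau)-\phi(\tau)}\,d\tau.
\]
By Gronwall's inequality, $\norm{\Phi_n-\phi}\leq e^{LS}(R+2+\norm c)$ on $[0,S)$. Together with $Y_n\leq1$, this contradicts \eqref{e:big}. The claim follows. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:gain}
\sum_{k\in I_n}\gamma_k\,y(w_k)_+^2\geq a_n\int_0^Sy\big(\Phi_n(s)\big)_+^2\,ds\geq\frac{a_n}S\,\one_{\mathcal H_n^R\cap\mathcal E_n}\qquad(n\geq n_0).
\end{equation}

\emph{Step 4: conclusion.} Let $\mathcal G_n:=\sigma(B_k\mid k<k_n)$. Then $\mathcal H_n^R\in\mathcal G_n$, while $\mathcal E_n$ belongs to $\mathcal G_{n+1}$ and is independent of $\mathcal G_n$. By \eqref{e:prob},
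\[
\E\big[a_n\one_{\mathcal H_n^R\cap\mathcal E_n}\mid\mathcal G_n\big]\geq\pi_0a_n\one_{\mathcal H_n^R}\quad\text{for all $n\in\mathcal N$ with $n\geq n_0$.}
\]
By Fact~\ref{f:BC}, $\sum_na_n\one_{\mathcal H_n^R\cap\mathcal E_n}=\infty$ almost surely on the event \eqref{e:good}. Now \eqref{e:gain} gives \eqref{e:goal}.
\end{proof}

\subsection{Case \ref{C3} is undecidable}\label{s:thm}

\begin{theorem}\label{t:gap}
Let $1\leq b<N$. From a Post instance one can compute an integer $L$ and nonnegative, convex, $L$-smooth, semialgebraic functions $f_1,\dots,f_N\colon\R^{252}\to\R$ such that \ref{C3} holds, $x^*=(0,\dots,0,1)$ minimizes $f$, and the iterates of \eqref{SGD} behave as follows, for every starting point $x_0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{i:no} If the instance is not solvable, then $\sup_k\norm{x_k-x^*}\leq\norm{x_0-x^*}+1$ for every sequence of batches and all stepsizes in $(0,1/L]$.
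\item\label{i:yes} If the instance is solvable, then $\norm{x_k}\to\infty$ almost surely for every deterministic nonincreasing sequence of stepsizes in $(0,1/L]$ with $\gamma_k\to0$ and $\sum_k\gamma_k^2=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply the construction \eqref{e:loss} to the projection system of Proposition~\ref{p:alg}. The dimension is $1+8+8+234+1=252$. The assertions are Lemma~\ref{l:C3} and Propositions~\ref{p:bdd} and~\ref{p:div}.
\end{proof}

\begin{theorem}[main result]\label{t:main}
Suppose that \eqref{e:sched} holds. Then the boundedness problem of Definition~\ref{d:problem} is decidable if and only if
\[
b=N\quad\text{or}\quad\sum_{k\in\N}\lambda_k^2<\infty.
\]
Otherwise, it is undecidable even for inputs with $d=252$ that satisfy \ref{C3}, have $x_0\in\argmin f$, and are promised to obey one of the following alternatives:
\begin{enumerate}[label={\rm(\alph*)},nosep]
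\item\label{i:a} $\sup_k\norm{x_k-x_0}\leq1$ for every sequence of batches;
\item\label{i:b} $\norm{x_k}\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
If $b=N$ or $\sum_k\lambda_k^2<\infty$, then the problem is decidable by Proposition~\ref{p:dec} and Fact~\ref{f:tarski}.

Now let $b<N$ and $\sum_k\lambda_k^2=\infty$. Fix, once and for all, an integer $Q\geq\max\{\gamma_{-1},2\gamma_{-1}/\lambda_0\}$. Given a Post instance, compute $L$ and $f_1,\dots,f_N$ as in Theorem~\ref{t:gap}. Take as input the functions $f_i/(QL)$ and the point $x_0=x^*$. These functions are $(1/Q)$-smooth, and $Q/2\geq\gamma_{-1}/\lambda_0$. By Fact~\ref{f:dec}, \eqref{Dec} returns $\gamma_k=\gamma_{-1}\lambda_k/\lambda_0$, whatever the batches are. So the iterates are those of \eqref{SGD} for $f_1,\dots,f_N$ with the deterministic stepsizes
\[
\frac{\gamma_{-1}\lambda_k}{QL\lambda_0}\leq\frac1L.
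\]
By Theorem~\ref{t:gap}, alternative \ref{i:a} holds if the instance is not solvable, and alternative \ref{i:b} holds if it is. The conclusion follows from Fact~\ref{f:pcp}.
\end{proof}

One might still hope to cover all bounded cases by an ever longer list of sufficient conditions, each of which can be confirmed by a finite computation. This is impossible as well.

\begin{corollary}\label{c:list}
Suppose that \eqref{e:sched} holds, that $b<N$, and that $\sum_k\lambda_k^2=\infty$. Let $\mathcal L$ be a recursively enumerable set of inputs, each of which generates almost surely bounded iterates. Then some input outside $\mathcal L$ satisfies \ref{C3} and alternative \ref{i:a}.
\end{corollary}

\begin{proof}
Otherwise, a Post instance would be unsolvable exactly when the input built from it in the last proof belongs to $\mathcal L$. The unsolvable instances would then be recursively enumerable. So are the solvable ones, and this contradicts Fact~\ref{f:pcp}.
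\end{proof}

\begin{remark}
Alternatives \ref{i:a} and \ref{i:b} are so far apart that the undecidability does not depend on how boundedness is understood. It applies to boundedness for every sequence of batches, to the hypothesis of Fact~\ref{f:rate}, to boundedness in mean square, and to boundedness with positive probability. Theorem~\ref{t:main} also holds for the prescribed stepsizes $\gamma_k=\gamma_{-1}\lambda_k/\lambda_0$: the proofs apply with $\eta_k$ constant.
\end{remark}

\begin{remark}
The projection system with $m=2$, $Z=U_1=U_2=\R$ and $v=c=1$ is positive. After scaling, \eqref{e:loss} then gives two explicit losses on $\R^7$ for which \eqref{SGD} with \eqref{Dec}, $b=1$ and $\lambda_k=1/\sqrt{k+1}$ tends to infinity almost surely. This happens although $f_1$, $f_2$ and $f$ all have minimizers, and even if $x_0$ minimizes $f$.
\end{remark}

\begin{remark}
Our results concern the hypothesis of Fact~\ref{f:rate}, and they do not prevent the function values from converging. Consider the losses \eqref{e:loss} with $x_0=x^*$ and stepsizes as in Theorem~\ref{t:gap}\ref{i:yes}. Then $f(x_k)-\mu\leq\frac L2\norm{w_k}^2$, and $\E\norm{w_k}^2\to0$ by \eqref{e:contr}, whether or not the instance is solvable. The iterates themselves converge to $x^*$ in mean square if the instance is not solvable, and they diverge if it is. So convergence of the iterates in probability is undecidable too.
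\end{remark}

\subsection{Relaxed random projections}\label{s:proj}

We return to the setting in which \ref{C3} was discussed in \cite{BT}, and we drop \eqref{e:sched}. For $b=1$ and $f_i=\frac12d_{C_i}^2$, \eqref{SGD} becomes
\begin{equation}\label{e:rp}
x_{k+1}=(1-\gamma_k)x_k+\gamma_kP_{C_{i_k}}x_k.
\end{equation}
By Fact~\ref{f:dec}, a constant schedule with $\gamma_{-1}\leq\lambda_0/2$ makes \eqref{Dec} return the constant stepsize $\gamma_{-1}$. If all sets are affine subspaces and $\gamma_k\in[0,1]$, then \eqref{e:rp} is bounded by Meshulam's theorem \cite[Theorem 2]{Meshulam}. One further set suffices for undecidability.

\begin{theorem}\label{t:proj}
From a Post instance one can compute nine rational affine subspaces and one closed convex semialgebraic cone in $\R^{236}$ with the following property. Let $(\gamma_k)_{k\in\N}$ be a deterministic sequence in $(0,1]$ with $\inf_k\gamma_k>0$, and let $(x_k)_{k\in\N}$ be generated by \eqref{e:rp}.
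\begin{enumerate}[label={\rm(\roman*)},nosep]
\item If the instance is not solvable, then $(x_k)_{k\in\N}$ is bounded for every sequence of indices.
\item If the instance is solvable and the indices are independent and uniformly distributed, then $\norm{x_k}\to\infty$ almost surely.
\end{enumerate}
Consequently, almost sure boundedness of \eqref{e:rp} is undecidable.
\end{theorem}

\begin{proof}
Take the projection system of Proposition~\ref{p:alg}. In $Z\times\R\times\R$, define
\begin{gather*}
C_j:=U_j\times\R\times\R\quad(1\leq j\leq8),\qquad C_9:=\{v\}\times\{0\}\times\R,\\
C_{10}:=\big\{(z,r,t)\mid r\geq0,\ t\geq0,\ \innp{c,z}\leq\sqrt{rt}\big\}.
\end{gather*}
By nonexpansiveness, we may assume that $x_0=0$. Each set has $(0,0,1)$ as a recession direction, so no projector decreases $t$. Also, $P_{C_{10}}$ does not increase the norm. Hence each projector maps the convex set
\[
\Omega:=\big\{(z,r,t)\mid\norm{(z,r)}\leq\norm v,\ t\geq0\big\}
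\]
into itself. Thus $x_k\in\Omega$ for all $k$, and the last coordinate $t_k$ of $x_k$ is nondecreasing.

(i): The convex set $\mathcal K\times\{0\}\times\{0\}$ lies in $C_{10}$ and is invariant under the other nine projectors. So $t_k=0$ and $\norm{x_k}\leq\norm v$ for all $k$.

(ii): Choose $z^*:=P_{j_\ell}\cdots P_{j_1}v$ with $\innp{c,z^*}>0$, and let $T:=P_{C_{10}}P_{C_{j_\ell}}\cdots P_{C_{j_1}}P_{C_9}$. Then $T(z,r,t)=P_{C_{10}}(z^*,0,t)=:(z',r',t')$.

We claim that $t'>t$. Otherwise $t'=t$, so $(z^*-z',-r',0)$ lies in the polar cone of $C_{10}$ and is orthogonal to $(z',r',t')$. For every $\tilde z\in Z$, we have $(\tilde z,1,\tau)\in C_{10}$ when $\tau$ is large. Hence $\innp{z^*-z',\tilde z}\leq r'$ for all $\tilde z$, and so $z'=z^*$. Orthogonality now gives $r'=0$. Thus $(z^*,0,t)\in C_{10}$, which contradicts $\innp{c,z^*}>0$.

Fix $R\in\N$. By compactness, there is $\delta>0$ such that $T$ raises the last coordinate by at least $2\delta$ on $\Omega_R:=\Omega\cap\{t\leq R\}$. A run of $n$ consecutive steps of \eqref{e:rp} with the same set $C$ equals $\theta\Id+(1-\theta)P_C$, where $0\leq\theta\leq(1-\inf_k\gamma_k)^n$. Replace each factor of $T$ by such a run. For large $n$, the resulting finite pattern of indices raises the last coordinate by at least $\delta$ on $\Omega_R$, no matter when it begins. Almost surely, this pattern occurs in infinitely many disjoint time windows. Hence $t_k>R$ for large $k$. As $R$ was arbitrary, $t_k\to\infty$ almost surely.

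The last assertion follows from Fact~\ref{f:pcp}.
\end{proof}

We have not tried to minimize the dimensions, and we do not know the least dimension in which the boundedness problem is undecidable. The losses \eqref{e:loss} have Lipschitz gradients but are not twice differentiable. Whether Theorem~\ref{t:main} remains true for losses of class $C^\infty$ is also open.

\section*{Data Availability}
This work is purely theoretical and uses no data.

\begin{thebibliography}{99}
\bibitem{Freedman} D.~Freedman: Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product, \emph{Annals of Probability} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
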